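# An exact count of the rhythms near onset in the mean-field theory of a neural population with strong, heterogeneous adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random network of adapting neurons starts to oscillate at a frequency set by the average response of its neurons. We ask how many rhythms a heterogeneous population sustains beyond this transition. We answer the question in stationary dynamical mean-field theory, for tanh neurons with strong adaptation whose resonance frequencies are smoothly spread over a wide range of order $L$, with one nondegenerate highest peak. Close to the transition, the power spectrum concentrates on exactly $\lceil\alpha\rceil$ narrow lines, where $\alpha$ is an explicit rescaled distance from the critical coupling. New rhythms therefore appear one at a time, at couplings $g$ that are equally spaced in $1/g^2$. We prove this for large $L$ and for $\alpha$ up to a small multiple of $(\log L)^2$, excluding shrinking neighborhoods of the integers. The proof covers every stationary solution with sufficiently weak positive noise, and every nonzero noiseless solution with a spectral density. The count comes from a problem of competition between frequencies, in which we determine the number of survivors exactly. When the lines are numerous, their positions follow a triangular law and their power follows a parabola.

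## I. Introduction

Randomly coupled neurons generate sustained activity once their coupling exceeds a critical value [1]. The frequency content of this activity depends on the single neurons. Adaptation can make a neuron resonant, and a network of such neurons produces narrow-band irregular oscillations [2,3]. Muscinelli et al. found numerically that the spectrum has one resonance peak, located at the single-neuron resonance even far above the transition [2]. At the moderate adaptation they simulated, heterogeneity hardly changed this peak.

Tomita and Teramae showed that intrinsic heterogeneity cannot be absorbed into the Gaussian field of dynamical mean-field theory (DMFT) [4]. Each type of neuron keeps its own effective equation. For heterogeneous adaptation they obtained the transition point $g_c^2\max_\omega\bar G(\omega)=1$, where $\bar G$ is the population average of the squared single-neuron response. Related heterogeneous theories describe the diversity of neural time scales [5,6].

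The transition point sees the population only through $\bar G$. The active state depends on more, because a rhythm saturates mainly the neurons that resonate with it. It lowers the gain near its own frequency and leaves other neurons free to carry a second rhythm. How many rhythms can coexist in this way, and at which couplings do they appear?

We solve this problem in stationary DMFT, near the transition, for strong adaptation with a broad and smooth distribution. Although the neurons form a continuum, the spectrum breaks into separate lines. Let $\gamma$ be the decay rate of adaptation. To leading order, the law we obtain reads

$$
\text{number of lines}=\left\lceil\left(\frac{\text{half-width of the band where } g^2\bar G>1}{1+\gamma}\right)^{2}\right\rceil .
$$

Theorem 2 gives the precise statement and its range of validity.

The mechanism is familiar elsewhere. It is spectral hole burning in lasers [7,8] and competition for a continuum of resources in ecology [9]. From ecology we borrow the quadratic minimum principle and the uniqueness argument for positive definite competition [9,10]. It is also known that analyticity can force such optima to be discrete [11,12], and that the number of coexisting types can grow without bound [13].

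Counting the points is harder. Upper bounds are available for certain interaction energies [14]. For the optimal input of a Gaussian channel with amplitude constraint $A$, the bounds reported in Ref. [15] are of orders $A\sqrt{\log A}$ and $A^2$. Sharma and Shamai conjectured that the points of that input appear one at a time at the center [16]. Our problem is a different one, and for it we obtain both the exact count and this rule of appearance. To our knowledge, neither the count nor the splitting of the network spectrum has been found before.

Sections II A and II B define the network and its stationary states. Section II C introduces the competition problem, Section II D solves it, and Section II E transfers the solution to the network. The Discussion describes what remains open. All proofs are in the Methods.

## II. Result

### A. A network with strong and heterogeneous adaptation

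#### 1. Single-neuron response

We use the model of Ref. [4] with negative feedback $\beta_i=-b_i<0$:

$$
\dot x_i=-x_i+a_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i,\qquad \dot a_i=-\gamma a_i-b_ix_i. \tag{1}
$$

Here $\phi=\tanh$ and $\gamma>0$. The couplings are independent centered Gaussians of variance $g^2/N$. The inputs $I_i$ are independent white noises with spectral measure $D\,d\omega$, where $D\ge0$. Spectral measures are normalized so that a process with spectral measure $S$ has covariance $\int e^{i\omega t}dS(\omega)$.

Put $\kappa=1+\gamma$. The squared response of one neuron is

$$
G_b(\omega)=\left|1+i\omega+\frac{b}{\gamma+i\omega}\right|^{-2}
=\frac{\omega^2+\gamma^2}{(b+\gamma-\omega^2)^2+\kappa^2\omega^2}. \tag{2}
$$

For large $b$, this is a resonance near $\sqrt b$ with full width approximately $\kappa$ at half maximum.

#### 2. Heterogeneous population

We take $b_i=L^2\xi_i$ with $L$ large, where the $\xi_i$ are independent with a fixed density $p$ on $(0,\infty)$. The resonance frequencies $\sqrt{b_i}$, measured in units of $L$, then have density $2u\,p(u^2)$. We assume the following.

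**(P)** The density $p$ is smooth on $(0,\infty)$ and satisfies $p(\xi)\le C/(1+\xi^2)$. The function $u\,p(u^2)$ attains its maximum at a single point $u_0>0$, where its second derivative is negative.

Every Gaussian conditioned to be positive satisfies (P), since $\frac12\log\xi+\log p(\xi)$ then has a negative second derivative.

Let $\langle\cdot\rangle$ denote the average over $b$, and let $\bar G=\langle G_b\rangle$. For large $L$, $\bar G$ has a unique maximizer $\omega_0$ on $[0,\infty)$ (Lemma 2). Define

$$
g_c^{-2}=\bar G(\omega_0),\qquad
\Delta=-\frac{\kappa^2\bar G''(\omega_0)}{2\bar G(\omega_0)},\qquad
\alpha=\frac{1-g_c^2/g^2}{\Delta},\qquad
y=\frac{|\omega|-\omega_0}{\kappa}. \tag{3}
$$

The coupling $g_c$ is the transition point of Ref. [4], and $\Delta$ is of order $L^{-2}$. To leading order, the unstable band $g^2\bar G>1$ is the interval $|y|<\sqrt\alpha$.

### B. Stationary states of the mean-field theory

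Our starting point is the DMFT of Ref. [4]. Let $S$ be the spectral measure of the recurrent field, a finite symmetric positive measure on $\mathbb R$. A neuron of type $b$ is then a centered stationary Gaussian process $x_b$ with spectral measure and variance

$$
S_b=G_b\cdot(S+D\,d\omega),\qquad q_b=S_b(\mathbb R).
$$

We call $S$ a *stationary state* if

$$
\int e^{i\omega t}\,dS(\omega)=g^2\big\langle \mathbb E\,\phi(x_b(t))\phi(x_b(0))\big\rangle\quad\text{for all }t. \tag{4}
$$

The observable of interest is the average power spectrum $\bar S_x=\langle S_b\rangle$.

With $Z$ a standard Gaussian variable, define the saturated gain

$$
R(\omega)=g^2\big\langle A(q_b)\,G_b(\omega)\big\rangle,\qquad A(q)=\big(\mathbb E\,\phi'(\sqrt q\,Z)\big)^2 . \tag{5}
$$

It is the factor by which one pass through the network multiplies the power of a weak tone. We call a stationary state *admissible* if $R\le1$ at every frequency. This condition is automatic in the cases of main interest.

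**Proposition 1.** *Consider any distribution of $b>0$ and any $g>0$.*

1. *If $D>0$, every stationary state is admissible.*
2. *If $D=0$, every nonzero stationary state with a density is admissible. Every weak limit of stationary states as $D\downarrow0$ is also an admissible state.*
3. *Admissible states exist for every $D\ge0$. They are nonzero when $g^2\max\bar G>1$.*

### C. Frequencies compete for neurons

For identical neurons, $R$ is a constant multiple of $G_b$, so saturation cannot change its shape. In a heterogeneous population, $q_b$ depends on $b$, and saturation does change the shape of $R$.

The following calculation is formal; the Methods justify it with error bounds. Near the transition, $A(q)\approx1-2q$. Activity at $\omega'$ therefore reduces the gain at $\omega$ in proportion to the overlap $\langle G_b(\omega)G_b(\omega')\rangle$. For a broad population this overlap is proportional to $K(y-y')$, where

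$$
K(y)=\frac1{1+y^2}.
$$

Let $\mu$ be the measure $S/(\kappa^2\Delta)$ written in the variable $y$. Then $(1-R)/\Delta$ is approximately

$$
f(y)=y^2-\alpha+\int K(y-y')\,d\mu(y'). \tag{6}
$$

The gain cannot exceed one, and appreciable power survives only where the gain is close to one. This leads to the conditions

$$
f\ge0\ \text{ on }\mathbb R,\qquad \int f\,d\mu=0. \tag{7}
$$

### D. The competition leaves exactly $\lceil\alpha\rceil$ frequencies

**Theorem 1.** *For every $\alpha>0$, exactly one finite positive measure satisfies Eqs. (6) and (7). It is symmetric and has the form $\mu=\sum_{j=1}^n w_j\delta_{y_j}$, with $w_j>0$ and $-\sqrt\alpha<y_1<\dots<y_n<\sqrt\alpha$. It has the following properties.*

1. *The number of atoms is $n=\lceil\alpha\rceil$, and*
$$
f(y)=(y^2+n-\alpha)\prod_{j=1}^n\frac{(y-y_j)^2}{1+(y-y_j)^2}. \tag{8}
$$
2. *When $\alpha$ increases through an odd integer, the central atom splits in two. When it increases through an even integer, a new atom grows from zero weight at $y=0$.*
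3. *As $\alpha\to\infty$, in the sense of weak convergence,*
$$
\frac1n\sum_j\delta_{y_j/\sqrt\alpha}\to(1-|u|)_+\,du,\qquad
\alpha^{-3/2}\sum_jw_j\,\delta_{y_j/\sqrt\alpha}\to\frac{(1-u^2)_+}{\pi}\,du. \tag{9}
$$

For $0<\alpha\le1$ there is one atom, at the origin, with weight $\alpha$. For $1<\alpha\le2$ there are two atoms $\pm y$. The conditions $f(y)=f'(y)=0$ give $8y^4+7y^2+1=\alpha$ and the common weight $(1+4y^2)^2/2$. The third atom thus appears when the first two reach $\pm1/\sqrt8$.

One might expect one line per single-neuron bandwidth, which would give of order $\sqrt\alpha$ lines. The actual number is the square of this. The average spacing in the middle of the band shrinks like $\alpha^{-1/2}$, so each resonant neuron takes part in many rhythms.

### E. The network adds rhythms at equally spaced thresholds

Let $y_j$ and $w_j$ be given by Theorem 1. Define the frequency windows and the unit of power

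$$
W_j=\big\{\omega:\ \big|\,|\omega|-\omega_0-\kappa y_j\big|\le\kappa L^{-1/4}\big\},\qquad E_0=\kappa^2\Delta/g_c^2 .
$$

**Theorem 2.** *Fix $\gamma>0$ and a density satisfying (P). There are constants $c_0>0$ and $L_0$ with the following property. Suppose that $L\ge L_0$, $0\le D\le L^{-6}$, and*

$$
0<\alpha\le c_0(\log L)^2,\qquad \operatorname{dist}(\alpha,\mathbb Z)\ge L^{-c_0}.
$$

*Then the $n=\lceil\alpha\rceil$ frequencies $\omega_0+\kappa y_j$ are at least $\kappa L^{-1/100}$ apart, and every admissible stationary state satisfies*

$$
\left|\frac{\bar S_x(W_j)}{E_0w_j}-1\right|\le L^{-1/5}\quad(1\le j\le n),\qquad
\bar S_x\Big(\mathbb R\setminus\bigcup_jW_j\Big)\le L^{-1/3}E_0\min_jw_j. \tag{10}
$$

This is the sense in which the spectrum has exactly $n$ lines. The windows are much narrower than their separations, and each contains its predicted power. All other frequencies together carry a vanishing fraction of the power of the weakest line.

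In terms of the coupling, set

$$
\frac1{g_k^2}=\frac{1-k\Delta}{g_c^2},\qquad k=0,1,2,\dots \tag{11}
$$

Within the range of Theorem 2, there are $k$ lines between $g_{k-1}$ and $g_k$, apart from narrow zones around the thresholds. The transition point $g_0=g_c$ is the first member of this sequence. The height of $\bar G$ at its maximum fixes that member, and the curvature fixes the spacing.

## III. Discussion

A smooth, single-peaked distribution of strongly adapting neurons supports many distinct rhythms in stationary DMFT, without discrete cell classes or structured connectivity. In the regime of Theorem 2, the rescaled positions and powers of the lines depend only on $\alpha$. The attainable number of lines grows at least like $(\log L)^2$. This is compatible with the single peak of Ref. [2], where the resonance frequencies were spread over less than one single-neuron bandwidth.

Our results concern the stationary mean-field equations. We have not proved that the dynamics from a given initial condition approaches a stationary state, and we have not computed Lyapunov exponents or the shape of a line inside its window. Theorem 2 does not assert that the admissible state is unique, only that all admissible states share the same lines. Its constants are not optimized, and we report no simulations.

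The restriction to $\alpha=O(\log^2L)$ has a visible origin. Equation (8) gives

$$
f(y)\le(y^2+1)\exp\Big(-\sum_jK(y-y_j)\Big),
$$

and the sum is of order $\sqrt\alpha$ on average over the band. For $\alpha\gg\log^2L$, the dips in gain between densely packed lines become smaller than the terms we neglect. We expect the central lines to merge there, but we have not proved it.

Finally, the exact count relies on the overlap kernel being rational, which reflects the Lorentzian resonance of a two-variable neuron. It would be interesting to know whether neurons with more internal variables obey similar integer laws.

## References

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. **61**, 259 (1988).

[2] S. P. Muscinelli, W. Gerstner, and T. Schwalger, How single neuron properties shape chaotic dynamics and signal transmission in random neural networks, PLoS Comput. Biol. **15**, e1007122 (2019).

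[3] M. Beiran and S. Ostojic, Contrasting the effects of adaptation and synaptic filtering on the timescales of dynamics in recurrent networks, PLoS Comput. Biol. **15**, e1006893 (2019).

[4] F. Tomita and J. Teramae, Dynamical mean-field theory for a highly heterogeneous neural population, arXiv:2412.10062.

[5] M. Stern, N. Istrate, and L. Mazzucato, A reservoir of timescales emerges in recurrent circuits with heterogeneous neural assemblies, eLife **12** (2023).

[6] M. Zenari, L. Taffarello, L. Mazzucato, A. Maritan, and S. Suweis, Topological origin of the diversity of timescales in recurrent neural circuits, arXiv:2603.04149.

[7] W. R. Bennett, Jr., Hole burning effects in a He-Ne optical maser, Phys. Rev. **126**, 580 (1962).

[8] W. E. Lamb, Jr., Theory of an optical maser, Phys. Rev. **134**, A1429 (1964).

[9] R. MacArthur, Species packing and competitive equilibrium for many species, Theor. Popul. Biol. **1**, 1 (1970).

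[10] P.-E. Jabin and G. Raoul, On selection dynamics for competitive interactions, J. Math. Biol. **63**, 493 (2011).

[11] J. G. Smith, The information capacity of amplitude- and variance-constrained scalar Gaussian channels, Inf. Control **18**, 203 (1971).

[12] M. Gyllenberg and G. Meszéna, On the impossibility of coexistence of infinitely many strategies, J. Math. Biol. **50**, 133 (2005).

[13] R. Cressman, A. Halloway, G. G. McNickle, J. Apaloo, J. S. Brown, and T. L. Vincent, Unlimited niche packing in a Lotka–Volterra competition game, Theor. Popul. Biol. **116**, 1 (2017).

[14] J. A. Carrillo, A. Figalli, and F. S. Patacchini, Geometry of minimizers for the interaction energy with mildly repulsive potentials, arXiv:1607.08660.

[15] H. Wang, L. Barletta, and A. Dytso, An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel, arXiv:2512.22691.

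[16] N. Sharma and S. Shamai, Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels, Probl. Inf. Transm. **46**, 283 (2010).

## Methods

We write $|\nu|$ for the mass of a positive measure. The Poisson kernel is $P_a(y)=a/[\pi(y^2+a^2)]$, so that $K=\pi P_1$ and $P_a*P_{a'}=P_{a+a'}$. The letters $c$ and $C$ denote positive constants that depend at most on $\gamma$ and $p$.

### Existence and admissibility of stationary states

Here we prove Proposition 1. We first note that

$$
0<G_b\le1,\qquad \int G_b\,d\omega\le\pi. \tag{S1}
$$

The first bound holds because the complex number in Eq. (2) has real part at least one. For the second, the impulse response starts from $(x,a)=(1,0)$ and obeys $\frac d{dt}(x^2+a^2/b)\le-2x^2$. Hence $\int_0^\infty x^2dt\le\frac12$, and Plancherel's theorem gives the bound. It follows that $\bar G$ is continuous, integrable and vanishes at infinity, and that $R$ is continuous and positive.

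Let $h_m(q)$ be the coefficients of $\phi(\sqrt q\,Z)$ in the orthonormal Hermite basis. Only odd $m$ occur, and $h_1(q)^2=qA(q)$ by Gaussian integration by parts. Mehler's formula turns Eq. (4) into

$$
(1-R)\,S=DR\,d\omega+H,\qquad
H=g^2\Big\langle\sum_{m\ge3}h_m(q_b)^2\,(S_b/q_b)^{*m}\Big\rangle\ge0, \tag{S2}
$$

with $H=0$ in the silent case. Since $|\phi(x)-x|\le|x|^3/3$, we have

$$
|H|\le g^2\big\langle\mathbb E(\phi(x_b)-x_b)^2\big\rangle\le\tfrac53g^2\langle q_b^3\rangle. \tag{S3}
$$

*Admissibility.* The left side of Eq. (S2) is nonpositive on the open set $\{R>1\}$. This set is therefore empty whenever the right side charges every nonempty open set. That is the case if $D>0$.

Now let $D=0$, and let $S\ne0$ have a density. Its support $\Sigma$ is symmetric and has positive Lebesgue measure. By Steinhaus's theorem, $\Sigma+\Sigma=\Sigma-\Sigma$ contains an interval around zero. Since $S_b$ also has support $\Sigma$, the support of $S_b^{*m}$ contains any given bounded interval for all large odd $m$. Infinitely many $h_m(q_b)$ are nonzero, because $\tanh$ is not a polynomial. Thus $H$ charges every nonempty open set.

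*Existence.* Fix $D_0$ and let $0\le D\le D_0$. Let $\Phi_D(S)$ be the spectral measure of the right side of Eq. (4). Its mass is at most $g^2$. Since $\phi$ is 1-Lipschitz, $|S|\le g^2$ implies

$$
\int(1-\cos\omega t)\,d\Phi_D(S)\le
g^4\sup_\omega\big[(1-\cos\omega t)\bar G\big]+g^2D_0\int(1-\cos\omega t)\bar G\,d\omega=:\varpi(t).
$$

The function $\varpi(t)$ tends to zero as $t\to0$. Consider the symmetric positive measures with $|S|\le g^2$ and $\int(1-\cos\omega t)\,dS\le\varpi(t)$ for all $t$. They form a convex, weakly closed and tight set, which $\Phi_D$ maps into itself.

If $S_k\to S$ weakly and $D_k\to D$, the covariance of each $x_b$ converges pointwise. Dominated convergence and Lévy's continuity theorem then give $\Phi_{D_k}(S_k)\to\Phi_D(S)$, and the gains converge pointwise. The Schauder–Tychonoff theorem provides a stationary state for each $D>0$.

By compactness, these states have weak limit points as $D\downarrow0$. By the continuity just shown, every such limit is stationary and admissible. Finally, $S=0$ is stationary only if $D=0$, and then $R=g^2\bar G$. It is not admissible when $g^2\max\bar G>1$. ∎

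### Derivation of the number of lines

Here we prove Theorem 1 up to and including part 1. For finite signed measures define

$$
\|\nu\|_K^2=\iint K(y-y')\,d\nu(y)\,d\nu(y')=\frac12\int e^{-|k|}|\hat\nu(k)|^2dk. \tag{S4}
$$

This vanishes only for $\nu=0$.

*Existence.* Minimize $\int(y^2-\alpha)\,d\mu+\frac12\|\mu\|_K^2$ over positive measures on $[-\sqrt\alpha,\sqrt\alpha]$. The functional is weakly continuous and is at least $-\alpha|\mu|+|\mu|^2/(2+8\alpha)$, so a minimizer exists. Adding a small point mass shows that $f\ge0$ on the interval. Rescaling $\mu$ shows that $\int f\,d\mu=0$. Outside the interval, $f>0$ automatically.

*Discreteness.* Any solution is nonzero, because $f(0)\ge0$. Hence $U:=K*\mu$ is positive, and all real zeros of $f$ lie in $(-\sqrt\alpha,\sqrt\alpha)$. Since $f$ is real analytic, these zeros are finite in number. They contain the support of $\mu$.

*Uniqueness.* For a compactly supported finite positive measure $\nu$, put $f_\nu=y^2-\alpha+K*\nu$. Integrating $f_\nu-f$ against $\nu-\mu$ gives

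$$
\|\nu-\mu\|_K^2+\int f\,d\nu=\int f_\nu\,d\nu-\int f_\nu\,d\mu. \tag{S5}
$$

If $\nu$ is also a solution, the right side is nonpositive, so $\nu=\mu$. Uniqueness implies symmetry.

*Factorization.* Let $Q(z)=\prod_{j=1}^n(z-y_j)$. The functions $U$ and $f$ extend to rational functions with simple poles at $y_j\pm i$. The product $f(z)Q(z+i)Q(z-i)$ is an even monic polynomial of degree $2n+2$. It is nonnegative on $\mathbb R$ and vanishes at each $y_j$, so it is divisible by $Q^2$. Therefore, for some $\sigma\ge0$,

$$
f(z)=z^2-\alpha+\sum_j\frac{w_j}{1+(z-y_j)^2}=\frac{(z^2+\sigma^2)\,Q(z)^2}{Q(z+i)Q(z-i)}. \tag{S6}
$$

At infinity the last expression is $z^2+\sigma^2-n+o(1)$. On the real line it is at most $y^2+\sigma^2$. These two facts give

$$
\sigma^2=n-\alpha,\qquad U(y)\le n\quad(y\in\mathbb R). \tag{S7}
$$

*The count.* It remains to show that $\sigma<1$. Suppose that $\sigma\ge1$.

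The point $i\sigma$ can be one of the poles only if $\sigma=1$ and some $y_j=0$. In that case the sum in Eq. (S6) has a pole at $i$ while the last expression does not, which is impossible. Hence $f(i\sigma)=0$, that is, $U(i\sigma)=\sigma^2+\alpha=n$.

Partial fractions give

$$
\operatorname{Re}K(i\sigma-y_j)=\frac12\left[\frac{\sigma+1}{y_j^2+(\sigma+1)^2}-\frac{\sigma-1}{y_j^2+(\sigma-1)^2}\right]\le\frac\pi2P_{\sigma+1}(y_j).
$$

Summing with the weights $w_j$ and using Eq. (S7), we obtain

$$
n\le\frac\pi2\sum_jw_jP_{\sigma+1}(y_j)=\frac12\int P_\sigma(y)U(y)\,dy\le\frac n2 .
$$

This is a contradiction. Thus $0\le n-\alpha<1$, which proves $n=\lceil\alpha\rceil$ and Eq. (8). ∎

### Birth of the lines and their limiting distributions

Here we prove parts 2 and 3 of Theorem 1. The integral of $U$ over $|y|\le\sqrt\alpha+1$ is at least $\pi|\mu|/2$. Together with $U\le n$, this gives

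$$
|\mu|\le Cn^{3/2}. \tag{S8}
$$

*Birth of a line.* Masses and supports are locally bounded in $\alpha$, and Eq. (7) passes to weak limits. By uniqueness, $\mu$ is weakly continuous in $\alpha$.

At an integer $\alpha=n$ we have $\sigma=0$, so the real zeros of $f$, with multiplicity, are those of $(zQ)^2$. Let $\tilde Q$ be any limit of the polynomials of degree $n+1$ as $\alpha\downarrow n$. Passing to the limit in Eq. (8) gives $f(y)=(y^2+1)\tilde Q(y)^2/|\tilde Q(y+i)|^2$. Comparing zeros yields $\tilde Q=zQ$.

If $n$ is odd, symmetry makes zero a root of $Q$, so two atoms emerge from the central one. If $n$ is even, zero is not a root of $Q$. The new atom then sits at zero by symmetry, and its weight starts from zero by continuity.

*Positions.* Fix $v>1$ and put $z=v\sqrt\alpha$. By Eq. (S8), $U(z)\le|\mu|/[\alpha(v-1)^2]=o(\alpha)$. Taking logarithms in Eq. (S6) gives

$$
\sum_j\log\Big(1+\frac1{(z-y_j)^2}\Big)=\log\frac{z^2+\sigma^2}{f(z)}\longrightarrow-\log(1-v^{-2}).
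$$

Since $n/\alpha\to1$, any weak limit $\rho$ of the rescaled empirical measures satisfies

$$
\int_{-1}^1\frac{d\rho(u)}{(v-u)^2}=-\log(1-v^{-2})\qquad(v>1).
$$

Expanding in $1/v$ shows that its odd moments vanish and that its moment of order $2k$ is $1/[(k+1)(2k+1)]$. These are the moments of $(1-|u|)_+du$, and they determine $\rho$.

*Powers.* Let $m_\alpha$ be the second measure in Eq. (9). Put $a=\alpha^{-1/2}$ and $\rho_0(u)=(1-u^2)_+/\pi$. Equation (7) says that $P_a*m_\alpha\ge\rho_0$, with equality on the support of $m_\alpha$. In particular,

$$
\|P_{a/2}*m_\alpha\|_{L^2}^2=\int\rho_0\,dm_\alpha .
$$

The masses $|m_\alpha|$ are bounded by Eq. (S8). Any weak limit therefore has a density $\rho_1\in L^2$ with $\rho_1\ge\rho_0$ and $\int\rho_1^2\le\int\rho_0\rho_1$. These inequalities force $\rho_1=\rho_0$. ∎

### Lower bounds on the gaps and weights

To let the number of lines grow with $L$, we need quantitative control of the solution. Define

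$$
\Pi_j(y)=\prod_{k\ne j}\frac{(y-y_k)^2}{1+(y-y_k)^2},\qquad d(y)=\min_j|y-y_j| .
$$

**Lemma 1.** *Let $\theta=\operatorname{dist}(\alpha,\mathbb Z)>0$. There is an absolute constant $C$ such that, with $\zeta=\theta^5e^{-C\sqrt n}$,*

$$
y_{j+1}-y_j\ge\zeta,\qquad w_j\ge\zeta,\qquad\Pi_j(y_j)\ge\zeta,\qquad f(y)\ge\zeta\min(1,d(y)^2).
$$

*Proof.* By Eq. (S7), both $\sigma^2$ and $1-\sigma^2$ are at least $\theta$.

We first bound the local density of atoms. Let $z_m=y+im$ with $y$ real and $m\ge2$ an integer. Then $|K(z_m-y_k)|\le K(y-y_k)$, so $|U(z_m)|\le n$. Also $|z_m^2+\sigma^2|\ge(m-1)^2$. Since $f=z^2+\sigma^2-n+U$, a telescoping product of Eq. (S6) gives

$$
\frac{|Q(y+2i)|}{|Q(y+i)|}=\prod_{m\ge2}\frac{|f(z_m)|}{|z_m^2+\sigma^2|}\le\prod_{l\ge1}\Big(1+\frac{2n}{l^2}\Big)\le e^{\pi\sqrt{2n}}. \tag{S9}
$$

The last step uses the product formula for $\sinh$. The square of the left side is $\prod_k(1+3K(y-y_k))$, and $\log(1+3K)\ge K$ for $0\le K\le1$. Hence

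$$
\sum_kK(y-y_k)\le9\sqrt n. \tag{S10}
$$

Next, comparing residues at $y_j+i$ in Eq. (S6) gives

$$
w_jQ'(y_j)=2iB(y_j),\qquad B(y)=\frac{\big((y+i)^2+\sigma^2\big)Q(y+i)^2}{Q(y+2i)}. \tag{S11}
$$

We have $|Q'(y_j)|\le|Q(y_j+i)|$ and $|(y+i)^2+\sigma^2|\ge1-\sigma^2$. With Eq. (S9), this yields $w_j\ge2\theta e^{-\pi\sqrt{2n}}$.

The function $B$ has no real zeros or poles. A continuous argument $\psi$ of $B$ satisfies

$$
-\psi'(y)=\pi\Big[P_{1-\sigma}(y)+P_{1+\sigma}(y)+\sum_k(2P_1-P_2)(y-y_k)\Big].
$$

By Eq. (S10), $0<-\psi'\le\pi P_{1-\sigma}+19\sqrt n$. The signs of $Q'(y_j)$ alternate, so Eq. (S11) shows that $\psi$ decreases by at least $\pi$ between consecutive atoms. The function $\pi P_{1-\sigma}$ is bounded by $2/\theta$ and has integral $\pi$. With $\tau=1/(7\sqrt n)$, it follows that

$$
y_{j+1}-y_j\ge\theta\tau,\qquad y_{j+2}-y_j\ge\tau .
$$

Finally, let $y_j$ be an atom nearest to $y$, so that $|y-y_k|\ge|y_j-y_k|/2$. This distance is at least $\theta\tau/2$ if $|k-j|=1$, and at least $l\tau/6$ if $|k-j|=l\ge2$. Therefore

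$$
\frac1{\Pi_j(y)}\le\theta^{-4}\prod_{l\ge1}\Big(1+\frac{36}{l^2\tau^2}\Big)^2\le\theta^{-4}e^{12\pi/\tau}.
$$

Equation (8) gives $f(y)\ge\frac12\theta\min(1,d(y)^2)\,\Pi_j(y)$, which completes the proof. ∎

### Averages over the heterogeneous population

Since $G_b$ is even, we may regard the following as functions of the variables $y,y'$ of Eq. (3):

$$
V(y)=\frac{1-g_c^2\bar G(\omega)}\Delta,\qquad K_L(y,y')=2\kappa^2g_c^2\,\langle G_b(\omega)G_b(\omega')\rangle .
$$

**Lemma 2.** *Assume (P), and let $L$ be large. Then $\bar G$ has a unique maximizer $\omega_0=Lu_0+O(1)$ on $[0,\infty)$, and $g_c^2\asymp L$, $\Delta\asymp L^{-2}$. At all frequencies,*

$$
V(y)\ge c\min(y^2,L^2),\qquad0\le K_L\le2\kappa^2. \tag{S12}
$$

*If $1\le r\le\sqrt L$ and $|y|,|y'|\le r$, then*

$$
|V(y)-y^2|\le Cr^3/L,\qquad|K_L(y,y')-K(y-y')|\le Cr/L. \tag{S13}
$$

*Proof.* Put $\varepsilon=1/L$ and $\omega=Lu>0$, and extend $p$ by zero to the negative axis. As a function of $\xi$, Eq. (2) is exactly a multiple of a Poisson kernel:

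$$
G_{L^2\xi}(\omega)=\frac{\pi\varepsilon}\kappa\Big(u+\frac{\gamma^2\varepsilon^2}u\Big)P_Y(\xi-X),\qquad X=u^2-\gamma\varepsilon^2,\quad Y=\kappa\varepsilon u. \tag{S14}
$$

Thus

$$
\Gamma(u,\varepsilon):=\frac{\kappa L}\pi\bar G(Lu)=\Big(u+\frac{\gamma^2\varepsilon^2}u\Big)(P_Y*p)(X).
$$

A Poisson integral is smooth up to the boundary wherever its boundary values are smooth. Hence $\Gamma$ is smooth up to $\varepsilon=0$ for $u$ in compact subsets of $(0,\infty)$, with $\Gamma(u,0)=u\,p(u^2)$.

Small and large frequencies are controlled as follows.

- For $u\ge2$, the bound $p\le CP_1$ gives $P_Y*p\le CP_{1+Y}$, so $\Gamma\le C/u^2$.
- For $u\ge\varepsilon$, boundedness of $p$ gives $\Gamma\le Cu$.
- For $0\le u\le\varepsilon$, we have $G_b\le C/(1+b)^2$, so $\Gamma\le C\varepsilon$.

Consequently, outside a small fixed neighborhood of $u_0$, $\Gamma$ stays below its maximum by a fixed amount. Inside that neighborhood, $\partial_u^2\Gamma\le-c$ and $|\partial_u^3\Gamma|\le C$. The maximizer is therefore unique and equals $u_0+O(\varepsilon)$, and

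$$
g_c^{-2}=\frac{\pi\varepsilon}\kappa\big(u_0\,p(u_0^2)+O(\varepsilon)\big). \tag{S15}
$$

The claims about $\Delta$ and $V$ follow by Taylor's theorem. The global bound on $K_L$ follows from $G_b\le1$ and $g_c^2\bar G\le1$.

For the local estimate on $K_L$, note that $u,u'=u_0+O(r\varepsilon)$, and that $|p(\xi)-p(u_0^2)|\le C|\xi-u_0^2|$ for all real $\xi$. In the integral

$$
\int p(\xi)P_Y(\xi-X)P_{Y'}(\xi-X')\,d\xi,
$$

we replace $p(\xi)$ by $p(u_0^2)$. The error is $O(r)$, because $2P_YP_{Y'}\le P_Y^2+P_{Y'}^2$ and

$$
\int|\xi-u_0^2|\,P_Y(\xi-X)^2d\xi\le C\big(1+|X-u_0^2|/Y\big)\le Cr .
$$

Since $X-X'=(Y+Y')(y-y')$, the main term is

$$
p(u_0^2)\,P_{Y+Y'}(X-X')=\frac{p(u_0^2)\,K(y-y')}{\pi\kappa\varepsilon(u+u')}.
$$

Inserting the prefactors from Eqs. (S14) and (S15) gives $K_L=K(y-y')+O(r\varepsilon)$. ∎

### Derivation of the line spectrum of the network

Here we prove Theorem 2. Let $S$ be admissible and put $\Lambda=1+\alpha$. Choose $c_0\le1$ so small that, for large $L$, the number $\zeta$ in Lemma 1 satisfies

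$$
\zeta\ge L^{-1/100}. \tag{S16}
$$

This is possible because $\theta\ge L^{-c_0}$ and $\sqrt n\le1+\sqrt{c_0}\log L$. The separation claim follows at once.

By Eq. (S12), we can fix $r=C\sqrt\Lambda\ge\sqrt\alpha+1$ such that $V>2\Lambda$ whenever $|y|>r$. Both $\Lambda$ and $r$ grow more slowly than any power of $L$.

*Step 1: the total power is small.* Let $s=|S|$ and $\lambda(q)=q-\mathbb E\,\phi(\sqrt q\,Z)^2$. This function is continuous and positive for $q>0$, behaves as $2q^2$ near zero, and is at least $q-1$. Hence $\lambda(q)\ge cq^2/(1+q)$.

Equation (4) at $t=0$ reads $s=g^2\langle q_b-\lambda(q_b)\rangle$. Multiplying by $g_c^2/g^2=1-\alpha\Delta$ gives

$$
\Delta\int V\,dS+g_c^2\langle\lambda(q_b)\rangle=\alpha\Delta s+g_c^2D\int\bar G\,d\omega. \tag{S17}
$$

Suppose that $s\ge\Delta$. The last term is $O(L^{-5})$, so the right side is at most $\Lambda\Delta s$. By Markov's inequality, at least half the mass of $S$ lies in $|y|\le r$. On that set, $K_L\ge c/\Lambda$ by Eq. (S13). Thus

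$$
g_c^2\langle q_b^2\rangle\ge\frac1{2\kappa^2}\iint K_L\,dS\,dS\ge\frac{cs^2}\Lambda .
$$

By Eq. (S1), $q_b\le s+\pi D$. Equation (S17) therefore gives $cs^2/[\Lambda(1+s)]\le\Lambda\Delta s$, and so $s\le C\Lambda^2\Delta$. This bound is trivial if $s<\Delta$. Using also $g_c^2\langle q_b\rangle\le s+CLD$, we conclude that

$$
s,\qquad\sup_bq_b,\qquad g_c^2\langle q_b\rangle\qquad\text{are all at most }C\Lambda^2\Delta. \tag{S18}
$$

*Step 2: the state nearly solves the competition problem.* Let $\tilde\nu$ be the image of $S/(\kappa^2\Delta)$ under $\omega\mapsto y$, so that $|\tilde\nu|\le C\Lambda^2$. Define

$$
F=\frac{g_c^2}{g^2\Delta}(1-R)=V-\alpha+\frac{g_c^2}\Delta\big\langle(1-A(q_b))\,G_b\big\rangle. \tag{S19}
$$

Admissibility gives $F\ge0$. Since $A\le1$, we also have $F\ge V-\alpha\ge1$ for $|y|>r$. Integrating Eq. (S2) and using Eqs. (S1), (S3) and (S18), we find

$$
\int F\,d\tilde\nu\le\frac{Cg_c^2}{\Delta^2}\big(\langle q_b^3\rangle+D\big)\le C\big(\Lambda^6\Delta+L^{-1}\big)\le\frac CL. \tag{S20}
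$$

In particular, $\tilde\nu(|y|>r)\le C/L$. Let $\nu$ be the restriction of $\tilde\nu$ to $[-r,r]$.

Substituting $1-A(q)=2q+O(q^2)$ into Eq. (S19), and using Eq. (S18) and $D\le L^{-6}$, gives

$$
F(y)=V(y)-\alpha+\int K_L(y,y')\,d\tilde\nu(y')+O(\Lambda^4\Delta).
$$

Lemma 2 now yields $|F-f_\nu|\le C\Lambda^3/L$ on $[-r,r]$.

Let $\mu$ and $f$ be as in Theorem 1. Both $\mu$ and $\nu$ are supported in $[-r,r]$ and have mass at most $C\Lambda^2$. Replace $f_\nu$ by $F$ on the right side of Eq. (S5), and use Eq. (S20) and $\int F\,d\mu\ge0$. The result is

$$
\|\nu-\mu\|_K^2+\int f\,d\nu\le C\Lambda^5/L\le L^{-0.9}. \tag{S21}
$$

*Step 3: the power lies in the windows.* In the variable $y$, the window $W_j$ is the interval $|y-y_j|\le L^{-1/4}$. These intervals lie in $[-r,r]$ and are disjoint by Eq. (S16). Outside them, Lemma 1 gives $f\ge\zeta L^{-1/2}\ge L^{-0.51}$. Therefore

$$
\tilde\nu\Big(\mathbb R\setminus\bigcup_jW_j\Big)\le L^{-0.39}+C/L. \tag{S22}
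$$

*Step 4: each window has its predicted weight.* Consider the rational function $\ell_j(z)=K(z-y_j)\,\Pi_j(z)$. It equals $\Pi_j(y_j)$ at $y_j$ and vanishes at the other atoms.

In the strip $|\operatorname{Im}z|\le\frac12$ we have $|z-y_k|\le|z-y_k\pm i|$. Hence $|\Pi_j|\le1$ there, and

$$
|\ell_j(z)|\le\frac1{(\operatorname{Re}z-y_j)^2+1/4}.
$$

By Cauchy's estimate, $\ell_j$ is Lipschitz on $\mathbb R$ with an absolute constant. Shifting the contour to the two edges of the strip and applying Plancherel's theorem gives $\int e^{|k|}|\hat\ell_j(k)|^2dk\le C$. The Cauchy–Schwarz inequality and Eqs. (S4) and (S21) then give

$$
\Big|\int\ell_j\,d(\nu-\mu)\Big|\le C\|\nu-\mu\|_K\le CL^{-0.45}.
$$

On the other hand, $\int\ell_j\,d\mu=\Pi_j(y_j)\,w_j$. The Lipschitz bound and Eq. (S22) give

$$
\int\ell_j\,d\nu=\Pi_j(y_j)\,\nu(W_j)+O(\Lambda^2L^{-1/4}).
$$

Combining these three relations with Lemma 1 and Eq. (S16), we obtain

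$$
\Big|\frac{\nu(W_j)}{w_j}-1\Big|\le C\Lambda^2L^{-1/4}\zeta^{-2}\le C\Lambda^2L^{-0.23}. \tag{S23}
$$

*Step 5: return to the activity spectrum.* By definition,

$$
\frac{\bar S_x}{E_0}=g_c^2\bar G\,\frac S{\kappa^2\Delta}+\frac{g_c^2D}{\kappa^2\Delta}\,\bar G\,d\omega .
$$

The second measure has mass $O(L^{-3})$. The factor $g_c^2\bar G$ is at most one everywhere and equals $1-O(\Lambda\Delta)$ on the windows. Since $\min_jw_j\ge L^{-1/100}$, Eqs. (S22) and (S23) give both inequalities of Eq. (10) for large $L$. ∎
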